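# Online Optimization of Differences (DS) and Ratios (RS) of Submodular Functions: the Optimal Factor for DS and a Separation from RS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline, approximating a ratio of submodular functions (RS) is equivalent to weakly approximating their difference (DS). We study both problems online. An oblivious adversary fixes $T$ pairs of bounded functions on $n$ elements, and the learner must choose each set before it gets value oracles for the current pair.

For monotone submodular gains $f_t$ and arbitrary submodular costs $g_t$, we give a polynomial-time learner with expected regret $O(\sqrt{nT})$ against $\max_S\sum_t(\alpha f_t(S)-g_t(S))$, where $\alpha=\Omega(\sqrt{\log n/n})$. The regret is optimal, and so is the order of $\alpha$ among learners making polynomially many queries. The same factor is attained with regret $\tilde O(n^{5/2}T^{2/3})$ when only the gain and the cost of the chosen set are observed.

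The equivalence with RS fails online. For monotone submodular gains and costs with values in $[1/\kappa,1]$, the best competitive ratio of a polynomial-time learner is the median of $\sqrt\kappa$, $\sqrt{n/\log n}$ and $\kappa$, up to a factor $O(\log n)$. The gap is constant when $\kappa\le n^{1-\Omega(1)}$ or $\kappa\ge n\ln n$.

## 1 Introduction

Many selection problems in machine learning weigh a gain against a cost, and both often have diminishing returns. Let $[n]\triangleq\{1,\dots,n\}$, and write $f(i\mid A)\triangleq f(A\cup\{i\})-f(A)$ for a set function $f:\mathcal P([n])\to\mathbb R$. The function $f$ is *submodular* if $f(i\mid A)\ge f(i\mid B)$ whenever $A\subseteq B$ and $i\notin B$. It is *monotone* if all these marginal values are non-negative, and *normalized* if $f(\emptyset)=0$.

A submodular gain $f$ and a submodular cost $g$ are usually combined as $f-g$ (DS) or as $f/g$ (RS). DS has no multiplicative approximation (Iyer and Bilmes, 2012). Perrault, Healey, Wen and Valko (2021) showed that an $\alpha$-approximation of RS is equivalent to the *weak* DS guarantee
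$$f(S)-g(S)\ge\alpha f(S^*)-g(S^*)\qquad\text{for all }S^*.$$
For monotone functions they deduced a factor $\alpha=\Omega(1/(\sqrt n\log n))$ from the RS algorithm of Bai et al. (2016). We ask how much of this theory survives when the functions change over time and are revealed only after each decision.

**Online DS and RS optimization problems.** The horizon $T$ is known, and $n,T\ge2$. An adversary fixes in advance submodular functions $f_t,g_t:\mathcal P([n])\to[0,1]$ for $t\in[T]$, with each $f_t$ monotone. They need not be normalized. Put $F\triangleq\sum_tf_t$ and $G\triangleq\sum_tg_t$.

In round $t$ the learner chooses a set $S_t$. With *full information*, which is our default, it then receives value oracles for $f_t$ and $g_t$. With *bandit feedback*, it sees only the two numbers $f_t(S_t)$ and $g_t(S_t)$. Running time counts oracle calls and arithmetic operations, and $\tilde O$ hides powers of $\log(nT)$.

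**Problem 1 (Online DS).** For a factor $\alpha\in(0,1]$, minimize the *weak $\alpha$-regret*
$$R_\alpha\triangleq\max_{S\subseteq[n]}\big(\alpha F(S)-G(S)\big)-\sum_{t=1}^T\big(f_t(S_t)-g_t(S_t)\big).$$

**Problem 2 (Online RS).** Assume also that each $g_t$ is monotone, and that all values lie in $[1/\kappa,1]$ for a known $\kappa\ge2$. Let $\lambda^*\triangleq\max_SF(S)/G(S)$. A learner is *$\rho$-competitive* if, for every $T$ above some polynomial in $n$ and $\kappa$ and for every sequence,
$$\frac{\sum_tf_t(S_t)}{\sum_tg_t(S_t)}\ge\frac{\lambda^*}{\rho}\qquad\text{with probability at least }2/3.$$
Minimize $\rho$.

**Applications.** Sensor placement and feature selection with shared costs are standard DS problems (Iyer and Bilmes, 2012). They become instances of Problem 1 when signals and prices vary over time. In repeated influence campaigns, $f_t$ is the spread of a seed set and $g_t$ is its price. Problem 1 then concerns profit, and Problem 2 concerns spread per unit of budget. Perrault et al. (2020) study a stochastic version with modular prices.

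**What is already known.** A single submodular function can be minimized online with regret $O(\sqrt{nT})$ (Hazan and Kale, 2012). A non-negative one can be maximized online within a constant factor (Streeter and Golovin, 2008; Roughgarden and Wang, 2018).

The online results that we know for two functions restrict one of them. Harvey, Liaw and Soma (2020) treat a submodular term plus a linear one. Lin et al. (2022), building on El Halabi and Jegelka (2020), need the gain to be approximately supermodular. For general monotone costs, running Hedge on the singletons and the empty set gives $\alpha=1/n$. We know of no better published factor for a polynomial-time learner.

The offline algorithm does not transfer directly. It uses the ellipsoidal surrogate of Goemans et al. (2009), which is computed from the whole function and is not additive over rounds. The offline-to-online conversions of Kakade, Kalai and Ligett (2009) and of Niazadeh et al. (2021) need, respectively, linear payoffs and a greedy offline algorithm. An offline optimization oracle alone does not suffice in general (Hazan and Koren, 2016).

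For ratios of cumulative sums, Mannor and Shimkin (2008) showed that vanishing regret can be impossible even in matrix games.

**Contributions.** Throughout, let
$$\beta\triangleq\Big\lceil230\sqrt{n/\ln n}\,\Big\rceil .$$
We have not optimized constants.

In Section 2 we solve Problem 1 in polynomial time with $\alpha=1/\beta$ and expected regret $O(\sqrt{nT})$. We show that the regret is optimal, and that the order of $\alpha$ is optimal with polynomially many queries. Although the learner works online and allows non-monotone costs, its factor is better than the offline factor of Perrault et al. (2021) by order $\log^{3/2}n$. We also obtain this factor with bandit feedback.

In Section 3 we determine the best competitive ratio for Problem 2, with full information, up to a factor $O(\log n)$. For $\sqrt{n/\ln n}\le\kappa\le n^{1-\Omega(1)}$ it is $\Theta(\beta)$, as the offline equivalence would suggest. For $\kappa\ge n\ln n$ it is $\Theta(\sqrt\kappa)$. So online RS, unlike online DS, has no guarantee that depends on $n$ alone.

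## 2 Online DS through modular lower bounds

If $w_t\le f_t$ is modular, then $g_t-w_t$ is submodular and can be minimized online. No single modular function is a good lower bound for every set, so we use several. The difficulty is that the learner cannot afford to guess a new one in each round. We need a short list of whole sequences $(w_t)_{t\le T}$, built online, such that each set is served over the entire horizon by one sequence.

### 2.1 Tracks

A *track* $\tau$ consists of a length $s$, a cap $\theta$, and elements $i_1,\dots,i_s\in[n]$, with repetitions allowed. Each slot $j\in[s]$ has an account, initially zero. The slot is *open* in round $t$ if its account is below $\theta$ at the start of the round. For $j\le s+1$, let
$$A_{t,j}\triangleq\{i_l:\ l<j,\ \text{slot }l\text{ is open in round }t\}.$$
At the end of round $t$, the account of slot $j$ increases by
$$y_{t,j}\triangleq f_t(A_{t,j+1})-f_t(A_{t,j}).$$
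This is $f_t(i_j\mid A_{t,j})$ if the slot is open, and zero otherwise. The track outputs the modular function
$$w^\tau_t(S)\triangleq\sum_{j:\ i_j\in S}y_{t,j}.$$

Let $s<2n$ and $\theta\le T$ range over $1,2,4,\dots$. For each pair $(s,\theta)$ we draw $M\triangleq\lceil12n\ln(2nT^3)\rceil$ tracks, with all elements independent and uniform in $[n]$. This gives $N=\tilde O(n)$ tracks.

**Proposition 1.** *Fix normalized monotone submodular functions $f_1,\dots,f_T$ with values in $[0,1]$. Every track satisfies $0\le w_t^\tau\le f_t$ for all $t$. For each fixed $S\subseteq[n]$, with probability at least $1-T^{-3}$,*
$$\max_\tau\sum_{t=1}^Tw^\tau_t(S)\ge\frac{F(S)-12n}{\beta}.$$

The proof is in Appendix A. The idea of sampling a set whose overlap with the optimum is unusually large is due to Svitkina and Fleischer (2011). The caps resemble the budgets of online allocation (Mehta et al., 2007), and they stop early slots from absorbing the value of $S$. Moreover, the whole history of a slot depends only on its own element and on earlier slots. We can therefore run a track round by round and analyze it slot by slot.

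### 2.2 The learner

The Lovász extension of a set function $h$ is $\hat h(x)\triangleq\mathbb E\,h(\{i:x_i>u\})$, where $x\in[0,1]^n$ and $u$ is uniform in $[0,1]$. Each track runs the gradient method of Hazan and Kale (2012) on such an extension, and Hedge chooses among the tracks.

> **Algorithm 1: Track-DS**
>
> Draw the $N$ tracks. Set $x_1^\tau\leftarrow0$ for each track, and let $\pi_1$ be uniform on the tracks. In each round $t$:
>
> 1. Draw $\tau\sim\pi_t$ and a uniform $u\in[0,1]$. Play $S_t\leftarrow\{i:x^\tau_{t,i}>u\}$.
> 2. For every track, compute $w_t^\tau$, update the accounts, and put $h_t^\tau\triangleq g_t-w_t^\tau$.
> 3. For every track, obtain $x^\tau_{t+1}$ from $x_t^\tau$ by a projected subgradient step on $\hat h_t^\tau$.
> 4. Obtain $\pi_{t+1}$ by a Hedge update with the losses $\ell_t(\tau)\triangleq\hat h_t^\tau(x_t^\tau)$.

In the extreme case $2^n\le\ln T$, we instead run Hedge on all $2^n$ sets.

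**Theorem 1.** *In Problem 1 with full information, this learner uses $\tilde O(n^2)$ queries and operations per round, and*
$$\mathbb E\,R_{1/\beta}=O(\sqrt{nT}).$$
*Moreover, $R_{1/\beta}=O\big(\sqrt{T(n+\ln T)}\big)$ with probability at least $1-2T^{-3}$.*

Theorem 1 is proved in Appendix B.

**Remark.** If past oracles remain available, the expected bound also holds against an adaptive adversary, by the usual resampling device (Cesa-Bianchi and Lugosi, 2006). In each round, rerun the learner on the past functions with fresh randomness. Its conditional expected reward then depends only on the functions presented, and Theorem 1 bounds the sum of these expectations for every sequence.

All the queries of a round are known before the round starts. Their answers can thus be estimated by occasional exploration, which gives the following result, proved in Appendix C.

**Theorem 2.** *In Problem 1 with bandit feedback, there is a learner using $\tilde O(n^2)$ operations per round with $\mathbb E\,R_{1/\beta}=\tilde O(n^{5/2}T^{2/3})$.*

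Neither the factor nor the regret of Theorem 1 can be improved by more than a constant.

**Proposition 2.** *Consider Problem 1 with full information.*

*(i) Fix $c\ge1$. Suppose that, for all $T$, a learner makes at most $(nT)^c$ queries and has $\mathbb E\,R_\alpha\le n^cT^{1-1/c}$, where $\alpha=\alpha(n)$. Then $\alpha=O_c(\sqrt{\ln n/n})$. This holds even if the costs are required to be monotone.*

*(ii) For every $\alpha$ and every $T\ge n$, every learner has $\mathbb E\,R_\alpha=\Omega(\sqrt{nT})$ on some sequence, whose costs may be non-monotone.*

Both parts adapt known constructions. They are proved in Appendix E.

## 3 Online RS from online DS

Offline, RS reduces to DS by a search for the right price $\lambda$ in $f-\lambda g$. Online, the right price depends on future rounds, and a cost paid at a wrong price cannot be recovered. We therefore try all prices at once and give each a budget. Guessing a scale on a geometric grid is also the approach of Immorlica et al. (2019) to adversarial knapsack problems.

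We first move the approximation factor from the gain to the cost. Write $\bar f_t\triangleq f_t-f_t(\emptyset)$, and define $\bar g_t,\bar F,\bar G$ in the same way.

**Proposition 3.** *Consider Problem 1 with full information and monotone costs. For every $\lambda>0$ there is a polynomial-time learner $\mathcal B_\lambda$, choosing sets $U_t$, with the following property. Let $r_t\triangleq\bar f_t(U_t)-\lambda\bar g_t(U_t)$ and fix $S\subseteq[n]$. With probability at least $1-4\beta T^{-2}$,*
$$\sum_{t=1}^Tr_t\ge\tfrac12\bar F(S)-\lambda\beta\,\bar G(S)-D_\lambda
\qquad\text{and}\qquad
\sum_{t=1}^{t_0}r_t\ge-D_\lambda\quad\text{for all }t_0\le T,$$
*where $D_\lambda=O\big(\beta(1+\lambda)\sqrt{T(n+\ln T)}\big)$.*

> **Algorithm 2: Online Ratio from Difference**
>
> **Input:** $\kappa$ and $\varepsilon\in(0,1]$.
>
> Put $q\triangleq\kappa^{-1/2-\varepsilon}$. For each integer $0\le j\le2\log_2\kappa$, put
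> $$\lambda_j\triangleq\frac{2^j}{4\beta\kappa},\qquad B_j\triangleq2^{\varepsilon j}qT,$$
> and simulate $\mathcal B_{\lambda_j}$. Call its sets $U_t^j$. In each round $t$:
>
> 1. Call $j$ *active* if $\sum_{t'<t}\bar g_{t'}(U^j_{t'})<\varepsilon B_j$.
> 2. With probability $q$, play $[n]$. Otherwise, play the union of the $U_t^j$ over the active $j$.

A price that is too high does no harm, because its learner spends only when it gains enough in return. Prices that are too low are restrained by their smaller budgets. The rounds that play $[n]$ cover the case where the unavoidable cost $G(\emptyset)$ is large.

**Theorem 3.** *In Problem 2 with full information, Algorithm 2 runs in polynomial time. For $T$ above a polynomial in $n$, $\kappa$ and $1/\varepsilon$, with probability at least $1-1/T$,*
$$\frac{\sum_tf_t(S_t)}{\sum_tg_t(S_t)}\ge\frac{\lambda^*}{14\kappa^{1/2+\varepsilon}+32\beta/\varepsilon}.$$

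Proposition 3 and Theorem 3 are proved in Appendix D. The next result, proved in Appendix E, shows that the dependence on both $\kappa$ and $n$ is necessary.

**Proposition 4.** *Every $\rho$-competitive learner for Problem 2 has $\rho\ge\sqrt\kappa/4$, even with unlimited computation and modular functions. If it makes a number of queries polynomial in $n,\kappa,T$, then also $\rho=\Omega\big(\min\{\kappa,\sqrt{n/\ln n}\}\big)$.*

**Corollary 1.** *Let $\rho^*$ be the median of $\sqrt\kappa$, $\sqrt{n/\ln n}$ and $\kappa$. The best competitive ratio of a polynomial-time, full-information learner for Problem 2 is $\Omega(\rho^*)$ and $O(\rho^*\log n)$. It is $\Theta(\rho^*)$ if $\kappa\ge n\ln n$, and also if $\kappa\le n^{1-\eta}$ for a fixed $\eta\in(0,1)$.*

*Proof.* The lower bound is Proposition 4. For the upper bounds, note first that always playing $[n]$ is $\kappa$-competitive.

With $\varepsilon=1/\log_2\kappa$, Theorem 3 gives the ratio $O(\sqrt\kappa+\beta\log\kappa)$. This is $O(\sqrt\kappa)$ for $\kappa\ge n\ln n$, and $O(\sqrt\kappa+\beta\log n)$ otherwise.

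If $\kappa\le n^{1-\eta}$, take $\varepsilon=\eta/2$. Then $\kappa^{1/2+\varepsilon}\le n^{(1-\eta^2)/2}$, and the ratio is $O_\eta(\beta)$. ∎

## 4 Conclusion

For monotone submodular gains and arbitrary submodular costs, the best weak DS factor that polynomially many queries allow is attained online in polynomial time, up to a constant, even with bandit feedback. Online RS behaves differently: it loses a further factor once the range of the values is much larger than $n$.

Two questions remain. The first is whether the factor $1/\beta$ is compatible with bandit regret $\mathrm{poly}(n)\sqrt T$ in polynomial time. The second is the exact order of the competitive ratio when $\kappa$ is close to $n$.

## Appendix A: Proof of Proposition 1

We start with a binomial estimate. Put $L\triangleq\frac13\ln n$ and $K\triangleq\sqrt{nL}$. For a length $s$, put
$$\xi\triangleq s/K,\qquad a_s\triangleq\tfrac L4\max\{\xi^2,\sqrt\xi\}.$$

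**Lemma 1.** *If $Z\sim\mathrm{Bin}(s,s/(2n))$, then $\mathbb P(Z\ge a_s)\ge1/(12n)$. Moreover, $\sum_ss/a_s\le22K/L$, where the sum is over the lengths used.*

*Proof.* Suppose first that $\xi\ge1$. The mean of $Z$ is $\mu=s^2/(2n)=2a_s$, and $\mathbb EZ^2\le\mu^2+\mu$. The Paley–Zygmund inequality gives
$$\mathbb P(Z\ge\mu/2)\ge\frac1{4(1+1/\mu)}\ge\frac1{4(1+2n)}\ge\frac1{12n}.$$

If $\xi<1$ and $L\sqrt\xi<1$, then $a_s<1$, and $\mathbb P(Z\ge1)\ge1/(2n)$.

In the remaining case, let $a\triangleq\lfloor L\sqrt\xi\rfloor\ge a_s$. Since $L^3\le n$, we have $K\ge L^2$. Hence $s=K\xi\ge(L\sqrt\xi)^2\ge a$. Split the trials into $a$ groups of at least $s/(2a)$ trials each, and put
$$v\triangleq\frac{s^2}{4na}\ge\frac{\xi^{3/2}}4 .$$
Each group contains a success with probability at least $1-e^{-v}\ge v/(1+v)\ge\xi^{3/2}/5$. Therefore
$$\mathbb P(Z\ge a)\ge\exp\Big(-L\sqrt\xi\,\big(\ln5+3\ln(1/\sqrt\xi)\big)\Big)\ge e^{-L(\ln5+3/e)}\ge e^{-3L}=\frac1n.$$

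Finally, $s/a_s=(4K/L)\min\{1/\xi,\sqrt\xi\}$. As $\xi$ doubles from one length to the next, these minima sum to at most $2+1/(1-2^{-1/2})<5.5$. ∎

*Proof of Proposition 1.* Monotonicity gives $y_{t,j}\ge0$. For an open slot with $i_j\in S$, we have $y_{t,j}\le f_t(i_j\mid A_{t,j}\cap S)$ by submodularity. These bounds telescope, so
$$w_t^\tau(S)\le f_t(A_{t,s+1}\cap S)\le f_t(S).$$

For the second claim, define
$$\phi(r)\triangleq\max\{F(P):P\subseteq S,\ |P|\le r\},\qquad\Delta_s\triangleq\phi(s)-\phi(s/2).$$
We have $\phi(1/2)=0$, and the largest length is at least $n$. Thus
$$\sum_s\Delta_s=F(S).\tag{1}$$

Fix a length $s$ with $\Delta_s>3s$. Since $\Delta_s\le T$, one of the caps satisfies
$$3s\theta<\Delta_s\le6s\theta.\tag{2}$$
Let $P$ attain $\phi(s)$, and consider one track with parameters $(s,\theta)$. Its final accounts $W_j\triangleq\sum_ty_{t,j}$ satisfy
$$W_j\le\theta+1\le2\theta.\tag{3}$$
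For each slot $j$, let
$$H_j\triangleq\Big\{i\in P:\ \sum_{t=1}^Tf_t(i\mid A_{t,j})\ge\theta\Big\}.$$
Because the functions are fixed, $H_j$ is determined by $i_1,\dots,i_{j-1}$.

*The set $H_j$ is large.* By telescoping, $\sum_tf_t(A_{t,j})=\sum_{l<j}W_l$. Monotonicity, submodularity and (3) then give
$$F(P\setminus H_j)\le\sum_tf_t(A_{t,j})+\sum_{i\in P\setminus H_j}\sum_tf_t(i\mid A_{t,j})\le2s\theta+s\theta<\Delta_s.$$
By subadditivity, $F(H_j)\ge F(P)-F(P\setminus H_j)>\phi(s/2)$. This forces $|H_j|>s/2$.

*A slot that hits $H_j$ fills up.* We claim that
$$i_j\in H_j\quad\Longrightarrow\quad W_j\ge\theta.\tag{4}$$
Indeed, if $W_j<\theta$, then slot $j$ is open in every round. So $W_j=\sum_tf_t(i_j\mid A_{t,j})$, and $i_j\notin H_j$.

*Counting the hits.* Given $i_1,\dots,i_{j-1}$, the event $i_j\in H_j$ has probability at least $s/(2n)$. The number of such slots therefore stochastically dominates $\mathrm{Bin}(s,s/(2n))$. Since $H_j\subseteq S$, Lemma 1 and (4) show that the track has
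$$\sum_tw_t^\tau(S)\ge a_s\theta$$
with probability at least $1/(12n)$. All $M$ tracks with these parameters fail with probability at most $e^{-M/(12n)}\le1/(2nT^3)$.

There are at most $2n$ lengths. So with probability at least $1-T^{-3}$, every length with $\Delta_s>3s$ has a successful track. Let $W\triangleq\max_\tau\sum_tw_t^\tau(S)$. By (2), every length then satisfies $\Delta_s\le3s+6sW/a_s$. The lengths sum to less than $4n$, so (1) and Lemma 1 give
$$F(S)\le12n+132\sqrt{3n/\ln n}\;W\le12n+0.995\,\beta W.\tag{5}$$
This proves the proposition. ∎

## Appendix B: Proof of Theorem 1

We use three standard facts. The first two hold deterministically for every input sequence, with step sizes tuned to $B$ and $m$.

* Hedge on $N$ experts, with losses in $[-B,B]$ that vanish outside $m$ rounds, has regret $O(B\sqrt{m\ln N})$ (Cesa-Bianchi and Lugosi, 2006).
* Projected gradient descent on $[0,1]^n$, with vectors $v_t$ of Euclidean norm at most $B$ that vanish outside $m$ rounds, satisfies $\sum_t\langle v_t,x_t-x\rangle\le O(B\sqrt{nm})$ for all $x\in[0,1]^n$ (Zinkevich, 2003).
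* If $h$ is submodular, then $\hat h$ is convex. Sort the coordinates of $x$ in decreasing order, and let $\emptyset=C_0\subset\dots\subset C_n$ be the prefixes. The vector $v$ of marginal values of $h$ along this chain is a subgradient at $x$, and $\sum_{i\in A}v_i\le h(A)-h(\emptyset)$ for all $A$ (Lovász, 1983).

Replacing $f_t$ by $\bar f_t$ does not change the learner and cannot decrease $R_{1/\beta}$. So we assume that $f_t$ is normalized.

If $2^n\le\ln T$, Hedge on all sets gives the claimed bounds even for $\alpha=1$. If $T<\ln n$, they follow from $R_{1/\beta}\le2T$. We may therefore assume that $\ln N=O(n)$ and $12n/\beta=O(\sqrt{nT})$.

Apply the third fact to $g_t$, and let $A$ be the set of positive coordinates of $v$. The positive coordinates sum to at most $g_t(A)-g_t(\emptyset)\le1$. The others sum to at least $g_t([n])-g_t(A)\ge-1$. Since $w_t^\tau([n])\le1$, the subgradients of $\hat h_t^\tau$ have $\ell_1$ norm at most $3$. Also $|\ell_t(\tau)|\le1$.

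Let $S^*$ maximize $F/\beta-G$. This set is fixed, because the adversary is oblivious. The two regret bounds and convexity give, for every track $\tau$,
$$\sum_t\langle\pi_t,\ell_t\rangle\le G(S^*)-\sum_tw_t^\tau(S^*)+O(\sqrt{nT}).\tag{6}$$
By Proposition 1, with probability at least $1-T^{-3}$ over the tracks,
$$-\sum_t\langle\pi_t,\ell_t\rangle\ge F(S^*)/\beta-G(S^*)-O(\sqrt{nT}).$$

Given the tracks, the sets $S_t$ are independent. Since $w_t^\tau\le f_t$,
$$\mathbb E\big[f_t(S_t)-g_t(S_t)\ \big|\ \text{tracks}\big]\ge-\langle\pi_t,\ell_t\rangle.$$
This proves the bound in expectation, as the failure event contributes at most $2T\cdot T^{-3}$. Hoeffding's inequality gives the high-probability bound.

In each round, a track needs $f_t$ on the $s+1\le2n$ sets $A_{t,j}$, and $g_t$ on the $n+1$ sets $C_k$. With $N=\tilde O(n)$ tracks, this gives the stated complexity. ∎

## Appendix C: Proof of Theorem 2

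**The learner.** Label the queries of a round of Algorithm 1 by fixed *positions*: one for each track and set $A_{t,j}$, and one for each track and set $C_k$. There are $Q=\tilde O(n^2)$ positions. The set at each position is determined by the past.

Let $\gamma\triangleq T^{-1/3}$. In each round, draw a set as in Algorithm 1, and play it with probability $1-\gamma$. Otherwise *explore*: pick a uniform position and play its set. The value at the explored position is estimated by $Q/\gamma$ times the observed value. All other values are estimated by zero. These estimates are conditionally unbiased.

The increments, subgradients and losses of Algorithm 1 are linear in the queried values, and we compute them from the estimates. A slot closes permanently when its estimated account first reaches $\theta$.

In the analysis, $y_{t,j}$, $w_t^\tau$, $\ell_t$ and the subgradients $v_t^\tau$ denote the true quantities for the current open slots and iterates. They involve only differences of values of $f_t$. As in Appendix B, it suffices to bound the regret with $\bar f_t$ in place of $f_t$. Let $S^*$ maximize $\bar F/\beta-G$.

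**Estimation errors.** Consider the $O(Q)$ scalar sequences
$$y_{t,j},\qquad\ell_t(\tau),\qquad\langle\pi_t,\ell_t\rangle,\qquad\langle v_t^\tau,x_t^\tau-\mathbf 1_{S^*}\rangle,$$
over all tracks and slots. Each term is a combination of the queried values, with coefficients in $[-2,2]$ that are determined by the past. Its estimation error is thus a martingale difference of size $O(Q/\gamma)$ and conditional variance at most $4Q^2/\gamma$.

Freedman's inequality (1975) states that a martingale with increments at most $B$ in absolute value, and total conditional variance at most $V$, stays within $O(\sqrt{V\ln(2/\delta)}+B\ln(2/\delta))$ of zero with probability at least $1-\delta$. Together with a Chernoff bound, it gives an event $\mathcal E$ of probability at least $1-2/T$ on which:

* all partial sums of these errors are at most $D=\tilde O(n^2T^{2/3})$ in absolute value;
* there are $O(T^{2/3})$ exploration rounds.

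**The tracks.** Let $\theta_0$ be the least power of two that is at least $200(D+1)$. Repeat the proof of Proposition 1 for the functions $\bar f_t$ and the set $S^*$, using only the lengths with $\Delta_s>3s\theta_0$. The cap in (2) then satisfies $\theta\ge\theta_0$.

On $\mathcal E$, every true account is at most $\theta+D+1\le2\theta$. So the bound $W_j\le2\theta$ of (3) holds, and again $|H_j|>s/2$. If $i_j\in H_j$, then either the slot never closes and $W_j\ge\theta$, or it closes and $W_j\ge\theta-D$. Hence (4) holds on $\mathcal E$ with $0.995\,\theta$ in place of $\theta$.

We count the hits without conditioning on $\mathcal E$. Define $H_j'\triangleq H_j$ if $|H_j|>s/2$, and $H_j'\triangleq[n]$ otherwise. Condition on the exploration schedule, that is, on which position is explored in which round. The schedule is independent of the track elements. Given the schedule, $H'_j$ depends only on the first $j-1$ elements of its own track.

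The numbers of slots with $i_j\in H_j'$ are therefore independent across tracks, and each dominates $\mathrm{Bin}(s,s/(2n))$. On $\mathcal E$ we have $H_j'=H_j$. The calculation leading to (5) now shows that, with probability $1-O(1/T)$,
$$\max_\tau\sum_tw_t^\tau(S^*)\ge\frac{\bar F(S^*)-12n\theta_0}{\beta}=\frac{\bar F(S^*)}\beta-\tilde O(n^{5/2}T^{2/3}).\tag{7}$$

**The regret.** The estimated losses and subgradients have size $O(Q/\gamma)$ and vanish outside the exploration rounds. Apply the first two facts of Appendix B to them, with $B=O(Q/\gamma)$ and $m=O(T^{2/3})$. On $\mathcal E$, passing to the true quantities costs $O(D)$. Thus (6) holds with the error term $\tilde O(n^{5/2}T^{2/3})$.

The set drawn in round $t$ has conditional expected reward at least $-\langle\pi_t,\ell_t\rangle$. Exploration costs at most $2\gamma T$ in expectation, and the failure events cost $O(1)$. Combining these bounds with (7) proves the theorem. ∎

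## Appendix D: Proofs of Proposition 3 and Theorem 3

*Proof of Proposition 3.* We chain learners on residual gains, as Streeter and Golovin (2008) do. Run $\beta$ independent copies of the learner of Theorem 1. Let $V_t^l$ be the union of the sets chosen in round $t$ by the first $l$ copies, with $V_t^0=\emptyset$, and put $U_t\triangleq V_t^\beta$. Copy $l$ receives the gain and the cost
$$A\mapsto f_t(A\cup V_t^{l-1})-f_t(V_t^{l-1}),\qquad A\mapsto2\lambda\bar g_t(A),$$
both divided by $1+2\lambda$. A copy does not influence earlier copies. Given their randomness, its input is a fixed sequence, so Theorem 1 applies.

Undo the scaling. In round $t$ the gains of the copies sum to $\bar f_t(U_t)$. By subadditivity, their costs sum to at least $2\lambda\bar g_t(U_t)$. For each copy, the gain of $S$ is at least $\bar f_t(S)-\bar f_t(U_t)$. Adding the $\beta$ guarantees gives
$$\sum_t\big(\bar f_t(U_t)-2\lambda\bar g_t(U_t)\big)\ge\bar F(S)-\sum_t\bar f_t(U_t)-2\lambda\beta\bar G(S)-D_\lambda.$$
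Rearranging and dividing by two yields the first claim.

For the second claim, replace the functions after round $t_0$ by zero. This does not affect the first $t_0$ choices. Comparing each copy with the empty set gives
$$\sum_{t\le t_0}r_t\ge\sum_{t\le t_0}\big(\bar f_t(U_t)-2\lambda\bar g_t(U_t)\big)\ge-D_\lambda.$$
We have applied Theorem 1 a total of $\beta(T+1)$ times, so the failure probability is at most $4\beta T^{-2}$. ∎

*Proof of Theorem 3.* Let $S^*$ attain $\lambda^*$. Put $X\triangleq\sum_tf_t(S_t)$ and $Y\triangleq\sum_tg_t(S_t)$. Let $X_j$ and $Y_j$ be the sums of $\bar f_t(U_t^j)$ and $\bar g_t(U_t^j)$ over the rounds in which $j$ is active. These rounds form an initial interval, and $Y_j\le\varepsilon B_j+1$.

Write $a\lesssim b$ if $a\le b+\mathrm{poly}(n,\kappa,1/\varepsilon)\sqrt{T\ln T}$. We assume that Proposition 3 holds for $S^*$ at every price. By Hoeffding's inequality, we may also assume that the number of rounds in which step 2 selects $[n]$ is $\lesssim qT$, and that $qF(S^*)\lesssim X$. For $T$ above a suitable polynomial, all this holds with probability at least $1-1/T$.

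Monotonicity gives $X\ge F(\emptyset)+X_i$ for every $i$. The second inequality of Proposition 3 therefore yields
$$Y_i\lesssim X/\lambda_i\qquad\text{for every }i.\tag{8}$$

Since $1\le\lambda^*\kappa\le\kappa^2$, there is an index $j$ with
$$\frac{\lambda^*}{8\beta}<\lambda_j\le\frac{\lambda^*}{4\beta}.$$
We have $qT\le B_j$. We also have $\sum_{i\le j}\varepsilon B_i\le2B_j$, because $1-2^{-\varepsilon}\ge\varepsilon/2$. Subadditivity of $\bar g_t$ then gives
$$Y\lesssim G(\emptyset)+qT+\sum_iY_i\lesssim G(\emptyset)+\sum_{i>j}Y_i+3B_j.\tag{9}$$

For the first term on the right,
$$\lambda^*G(\emptyset)\le\lambda^*G(S^*)=F(S^*)\lesssim X/q=\kappa^{1/2+\varepsilon}X.$$
For the second term, (8) gives
$$\lambda^*\sum_{i>j}Y_i\lesssim\frac{\lambda^*X}{\lambda_j}\le8\beta X.$$
For the third term there are two cases.

* If $Y_j\ge\varepsilon B_j$, then (8) gives $\lambda^*B_j\lesssim8\beta X/\varepsilon$.
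* Otherwise $j$ is active in every round. We have $\lambda_j\beta\bar G(S^*)\le F(S^*)/4$, so the first inequality of Proposition 3 gives
$$\tfrac14F(S^*)\le F(\emptyset)+\tfrac12\bar F(S^*)-\lambda_j\beta\bar G(S^*)\lesssim X.$$
Moreover, $2^j\le\kappa^2$ and $T\le\kappa G(S^*)$. Hence
$$\lambda^*B_j\le\kappa^{2\varepsilon}q\,\kappa F(S^*)\lesssim4\kappa^{1/2+\varepsilon}X.$$

Substituting in (9), we obtain
$$\lambda^*Y\lesssim\big(13\kappa^{1/2+\varepsilon}+32\beta/\varepsilon\big)X.$$
For $T$ above a polynomial in $n,\kappa,1/\varepsilon$, the additive error is at most $T/\kappa\le X$. The theorem follows. ∎

## Appendix E: Optimality of the guarantees

We use the hard pair of Goemans et al. (2009) and of Svitkina and Fleischer (2011). Let $n$ be large, $k\triangleq\lceil\sqrt{n\ln n}\rceil$ and $b\triangleq\lceil C\ln n\rceil$, for a constant $C\ge8e$. For a uniformly random $k$-subset $J\subseteq[n]$, define the monotone submodular functions
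$$u(S)\triangleq\frac{\min\{k,|S|\}}k,\qquad u_J(S)\triangleq\frac{\min\{k,\ \min\{b,|S\cap J|\}+|S\setminus J|\}}k.$$
Then $u_J\le u$, $u(J)=1$ and $u_J(J)\le b/k$.

Fix $S$ and a subset $S'\subseteq S$ of size $\min\{k,|S|\}$. If $u_J(S)<u(S)$, then $u_J(S')<|S'|/k$, which requires $|S'\cap J|>b$. This has probability at most
$$\binom kb\Big(\frac kn\Big)^b\le\Big(\frac{ek^2}{bn}\Big)^b\le2^{-b}.$$

Consider a learner that queries or plays at most $n^{c'}$ sets. When it is run with $u$ in place of $u_J$, these sets are independent of $J$. The two runs coincide until they meet a set on which the functions differ. Taking $C$ large in terms of $c'$, a union bound and averaging over $J$ give:

> $(\ast)$ For some $J$, with probability at least $1-1/n$, every set $S$ that the learner queries or plays has $u_J(S)=u(S)$.

*Proof of Proposition 2.* (i) Take $T=\lceil n^{c(c+1)}\rceil$, $f_t=u$ and $g_t=u_J$. The assumed expected regret is at most $T/n$. By $(\ast)$, the learner's expected reward is at most $T/n$. The benchmark is at least $T(\alpha-b/k)$. Hence
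$$\alpha\le b/k+2/n=O_c\big(\sqrt{\ln n/n}\big).$$

(ii) Take $f_t=0$, so that the problem is online submodular minimization. We recall the argument of Hazan and Kale (2012). Split the rounds into $n$ nearly equal blocks. In each round of block $i$, a fair coin decides whether $g_t(S)$ is $\mathbf 1\{i\in S\}$ or $\mathbf 1\{i\notin S\}$. Every learner pays $T/2$ in expectation. The best set decides each element separately, and pays $T/2-\Omega(n\sqrt{T/n})$ in expectation. ∎

*Proof of Proposition 4.* Let $T$ be even. In the first half, let $f_t(S)=g_t(S)$ equal $1$ if $1\in S$, and $1/\kappa$ otherwise. Let $z\in[1/\kappa,1]$ be the learner's average gain over this half, which is also its average cost. In the second half, both functions are constant. There are two scenarios.

* If $(f_t,g_t)=(1,1/\kappa)$, the empty set shows that $\lambda^*\ge\kappa/2$. The learner's ratio is $(z+1)/(z+1/\kappa)\le2/z$. It loses a factor of at least $\kappa z/4$.
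* If $(f_t,g_t)=(1/\kappa,1)$, the set $\{1\}$ shows that $\lambda^*\ge1/2$. The learner's ratio is $(z+1/\kappa)/(z+1)\le2z$. It loses a factor of at least $1/(4z)$.

The law of $z$ is the same in both scenarios. One of the events $z\ge\kappa^{-1/2}$ and $z\le\kappa^{-1/2}$ has probability at least $1/2$. In the corresponding scenario, the learner loses a factor of at least $\sqrt\kappa/4$ with probability at least $1/2$. Thus $\rho\ge\sqrt\kappa/4$.

For $\kappa>n$, this already implies the second claim. For $\kappa\le n$, we may take the horizon and the number of queries polynomial in $n$. Use
$$f_t=\tfrac1\kappa+\big(1-\tfrac1\kappa\big)u,\qquad g_t=\tfrac1\kappa+\big(1-\tfrac1\kappa\big)u_J.$$
By $(\ast)$, the learner's ratio is exactly $1$ with probability at least $1-1/n$. The set $J$ shows that
$$\lambda^*\ge\frac1{1/\kappa+b/k}\ge\frac12\min\{\kappa,k/b\}=\Omega\Big(\min\big\{\kappa,\sqrt{n/\ln n}\big\}\Big),$$
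so $\rho$ is at least this large. ∎
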